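\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}
\title[The number of cuts for random matrices with external source]{The number of cuts for random matrices with external source with $r$ distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random matrices, External source, Spectral curve, Large $n$ limit, Milnor--Wood inequality}

\begin{abstract}
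We study Hermitian random matrices with a polynomial potential of degree $2m$ and an external source with $r$ distinct eigenvalues, each of multiplicity proportional to $n$. Every large $n$ limit of the mean eigenvalue distribution is supported on at most $\min\{mr,\,m+6(r-1)\}$ intervals. For $m\ge2$ we construct models with at least $m+2(r-1)$ intervals. Thus the maximal number of cuts is of order $m+r$, and for quartic potentials it is exactly $2r$. For convex polynomial potentials it is at most $r$, and we determine the possible masses of the cuts. The linear bound comes from a Milnor--Wood inequality for the sheets of the spectral curve.
\end{abstract}
\maketitle

\section{Introduction and Statement of Results}

Let $M$ be an $n\times n$ Hermitian matrix with law
\begin{equation}\label{ensem}
\frac1{Z_n}e^{-n\Tr(V(M)-AM)}\,dM .
\end{equation}
Throughout, $V$ is a real polynomial of degree $2m\ge2$ with positive leading coefficient. The source $A$ has eigenvalues $a_1<\dots<a_r$ of multiplicities $n_j$, where $n_j/n\to t_j>0$. We denote by $\mu$ any weak limit, along a subsequence, of the mean eigenvalue distribution. The components of $\supp\mu$ are the \emph{cuts}, and the bounded components of its complement are the \emph{gaps}.

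A steepest descent analysis of \eqref{ensem} starts from the cuts, because they fix the sheet structure of the spectral curve. For $r=1$ there are at most $m$ of them, see \cite{ekr}. For $m=1$ there are at most $r$, see \cite{biane}. Bleher and Kuijlaars \cite{bk} analyzed the Gaussian two-cut case. Xu, Fan and Chen \cite{xfc} treated $V=x^2/2$ with source eigenvalues $-a,0,a$ and $n_1=n_3$, and showed that $a^2>3$ gives three cuts whatever the multiplicities. For non-Gaussian $V$ and $r=2$, symmetric cases were studied in \cite{mcl,bdk,alt}. Mart\'inez-Finkelshtein and Silva \cite{mfs} described the spectral curve for general $V$ and $r=2$, assuming that the zeros of the average characteristic polynomials stay bounded.

We ask how the wells of $V$ and the eigenvalues of $A$ combine in general. The spectral curve has bidegree $(2m-1,r+1)$, so algebraic counting suggests that they multiply. In fact they add.

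\begin{theorem}\label{thm1}
The measure $\mu$ has a continuous density, and its support consists of at most $\min\{mr,\ m+6(r-1)\}$ intervals.
\end{theorem}

The guess $m+r-1$, suggested by the two classical cases, is false.

\begin{theorem}\label{thm2}
For all $m\ge2$ and $r\ge1$ there are $V$, $a_j$, $t_j$ for which the mean eigenvalue distribution converges and the limit has at least $m+2(r-1)$ cuts. In particular, the maximal number of cuts for quartic potentials is exactly $2r$.
\end{theorem}

We do not determine the exact maximum for $m\ge3$, $r\ge2$, and we have not optimized the constant $6$.

\begin{theorem}\label{thm3}
For every gap, either the mass of $\mu$ to its left is $t_1+\dots+t_l$ for some $l$, or its closure contains a point where $V''<0$. So a convex $V$ gives at most $r$ cuts. If $V$ is convex, $V''\le L$ on the convex hull of $\supp\mu$, and
\begin{equation}\label{open}
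L\sum_{j=1}^r\frac{t_j}{(u-a_j)^2}<1\qquad\text{for some }u\in(a_l,a_{l+1}),
\end{equation}
then there is a gap with mass $t_1+\dots+t_l$ to its left.
\end{theorem}

For the source of \cite{xfc}, the sum in \eqref{open} equals $3/a^2$ at $u=\pm a/\sqrt3$. Hence their condition for three cuts extends to convex potentials as $a^2>3L$.

Sections 2 and 3 describe the spectral curve. They use loop equations in the manner of Eynard \cite{eyn} and the Brownian interpolation of Matytsin and Guionnet \cite{mat,gui}. The map from half of a curve to a planar region follows Kenyon and Okounkov \cite{ko}. Section 4 turns the count into a winding problem, which we treat by the argument of Milnor and Wood \cite{wood}. Linear bounds that replace a B\'ezout count are known for harmonic polynomials \cite{ks} and quadrature domains \cite{lm}, where they come from complex dynamics. Section 5 builds the examples, and Section 6 proves the theorems.

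\section{Differential Equations}

Let $\C_\pm$ be the open half-planes, $\tr=\frac1n\Tr$, and $\Pi_j$ the spectral projections of $A$. By the Harish-Chandra--Itzykson--Zuber formula, the eigenvalue density is proportional to
\begin{equation}\label{jpdf}
\Delta(x)\,\det\big[x_i^ke^{na_jx_i}\big]\prod_ie^{-nV(x_i)},
\end{equation}
where $\Delta$ is the Vandermonde determinant and the columns are indexed by $j\le r$, $0\le k<n_j$.

\begin{lemma}\label{conc}
We have $\mathbb P(\|M\|>x)\le e^{-nx}$ for $x$ larger than a constant. Along the subsequence defining $\mu$, the empirical eigenvalue distribution tends to $\mu$ in probability.
\end{lemma}
\begin{proof}
Given the other eigenvalues, one eigenvalue has density proportional to $P(x)^2e^{n\psi(x)-nV(x)}$, where $P$ is a polynomial of degree $n-1$ and $\psi$ is $\|A\|$-Lipschitz. The first claim follows from $P(x)^2\le C^n(1+|x|)^{2n}\int_{-1}^1P^2$.

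Let $N$ count the eigenvalues above $u$, and suppose $\E s^N=0$. Put $\omega=1_{x\le u}+s1_{x>u}$. By \eqref{jpdf} and Andr\'eief's identity, there is a complex polynomial $P\ne0$ of degree less than $n$ with $P\omega e^{-nV}$ orthogonal to the Chebyshev system $\{x^ke^{na_jx}\}$. So $\re(e^{i\theta}P\omega)$ changes sign at least $n$ times for almost all $\theta$. On average over $\theta$ it changes sign at most $n-1+|\arg s|/\pi$ times. Hence $s<0$. Thus $N$ is a sum of independent Bernoulli variables, and its variance is at most $n/4$.
\end{proof}

Let $S$ be an independent GUE matrix with $\E|S_{ij}|^2=1/n$, and set
\[
X_t=(1-t)A+tM+\gamma_tS,\qquad\gamma_t=\sqrt{t(1-t)}.
\]
For a noncommutative polynomial $Q$ in $X_t$ and the $\Pi_j$, let $\partial Q=\sum Q_1\otimes Q_2$. The sum runs over all ways of writing a monomial of $Q$ as $Q_1X_tQ_2$.

\begin{lemma}\label{limit}
There is a von Neumann algebra with trace $\tau$ containing projections $\mathsf p_j$ of traces $t_j$ and sum $1$, and self-adjoint elements $\mathsf m$ (of law $\mu$), $\mathsf s$ and $\varphi_t$, with the following properties. Put $\mathsf a=\sum a_j\mathsf p_j$ and $\mathsf x_t=(1-t)\mathsf a+t\mathsf m+\gamma_t\mathsf s$. For polynomials $Q$ in $\mathsf x_t$ and the $\mathsf p_j$,
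\begin{align}
\tau\otimes\tau(\partial Q)&=\tau(\mathsf sQ)/\gamma_t,&&t\in(0,1),\label{sd1}\\
\tau\otimes\tau(\partial Q)&=\tau\big((\varphi_t-\mathsf a/t)Q\big),&&t\in(0,1]\cap\mathbb Q.\label{sd2}
\end{align}
Here $\varphi_1=V'(\mathsf m)$. Each $\varphi_t$ commutes with $\mathsf x_t$ and is a function of $\mathsf x_t$ off the eigenspaces of $\mathsf x_t$.
\end{lemma}
\begin{proof}
The variable $Z=\tr(SQ)/\gamma_t-\tr\otimes\tr(\partial Q)$ is a divergence with respect to the law of $S$. Integrating by parts against $\bar Z$ and using Lemma \ref{conc} gives $\E|Z|^2=O(n^{-2})$. The same holds at $t=1$ with $V'(M)-A$ in place of $S/\gamma_t$.

For $t<1$ we also have $\E[Z\mid X_t]\to0$ in $L^2$. This conditioning replaces $S/\gamma_t$ by
\[
\frac{X_t-t\hat M_t}{t(1-t)}-\frac At,\qquad\hat M_t=\E[M\mid X_t].
\]
Given $X_t=X$, the density of $M$ is proportional to
\[
\exp\Big(-n\Tr\Big[V(M)+\frac{tM^2-2XM}{2(1-t)}\Big]\Big),
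\]
which does not involve $A$. So $\hat M_t$ is the gradient of a convex unitarily invariant function of $X$. It therefore commutes with $X$, and their eigenvalues are ordered alike.

By Lemma \ref{conc} we can choose realizations, along a further subsequence, for which the norms are bounded, the spectral law of $M$ tends to $\mu$, the errors above vanish for all rational $t$ and all monomials, and all mixed moments converge. The limiting moments define $\tau$. The joint spectrum of the limit of $(X_t,\hat M_t)$ is a monotone set, hence a graph off countably many vertical lines. Identity \eqref{sd1} extends to all $t$ by continuity.
\end{proof}

These identities extend to resolvents by analytic continuation. Put
\begin{gather*}
R=(y-\mathsf x_t)^{-1},\qquad K=(\xi-\mathsf a)^{-1},\qquad G_{j,t}(y)=\tau(R\,\mathsf p_j),\\
H_t(y,\xi)=1-t\,\tau(RK)=1-\sum_j\frac{t\,G_{j,t}(y)}{\xi-a_j}.
\end{gather*}

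\begin{proposition}\label{ode}
Fix $z\in\C$ and $\xi\ne a_1,\dots,a_r$, and let $y=y_t=tz+(1-t)\xi$. While $y_t\notin\R$,
\begin{equation}\label{diffeqn}
\frac d{dt}H_t(y_t,\xi)=-\tau(R^2)\,H_t(y_t,\xi).
\end{equation}
In particular $H_t(y,\xi)\ne0$ for $y,\xi\in\C_+$.
\end{proposition}
\begin{proof}
Let $\Phi=\tau(RK)$. We have $\dot{\mathsf x}-\dot y=(K^{-1}-R^{-1})/t-\mathsf s/(2\gamma_t)$. By \eqref{sd1} with $Q=RKR$,
\[
t\dot\Phi+\Phi=\tau(K^{-1}RKR)-t\,\tau(R)\tau(R^2K).
\]
Applying \eqref{sd2} to a commutator $[\mathsf x,Q]$ removes $\varphi_t$. By continuity we get, for all $t$,
\[
\tau([\mathsf a,\mathsf x]Q)=-t\sum\big(\tau(\mathsf xQ_1)\tau(Q_2)-\tau(Q_1)\tau(\mathsf xQ_2)\big).
\]
Take $Q=R^2KR$ and use $[\mathsf a,\mathsf x]=[K^{-1},R^{-1}]$. This gives
\[
\tau(K^{-1}RKR)-\tau(R^2)=t\,\tau(R)\tau(R^2K)-t\,\tau(R^2)\Phi .
\]
Hence $t\dot\Phi+\Phi=\tau(R^2)(1-t\Phi)$, which is \eqref{diffeqn}. The last claim follows from $H_0=1$.
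\end{proof}

\begin{lemma}\label{oneroot}
For rational $t\in(0,1)$ and almost every $x\in\R$, the function $H_t(x+i0,\cdot)$ has at most one zero in $\C_-$.
\end{lemma}
\begin{proof}
Write $G_j=G_{j,t}(x+i0)$ and $G=\sum G_j$. If $G$ is real, so are all $G_j$. The zeros are then symmetric, and none lies in $\C_+$ by Proposition \ref{ode}.

Otherwise put $\zeta=t(\varphi_t(x)-G)$. The imaginary part of \eqref{sd2} with $Q=R\,\mathsf p_j$ says that $(\zeta-a_j)G_j$ is real. Thus $tG_j=p_j(\bar\zeta-a_j)$, where $p_j=\im G_j/\im G\ge0$ and $\sum p_j=1$. So $H_t=(\xi-\bar\zeta)\sum p_j/(\xi-a_j)$, and the last factor has only real zeros.
\end{proof}

\section{Spectral Curve and Riemann Surface}

At $t=1$ we drop the index $t$. Put
\[
F(z)=V'(z)+\int\frac{d\mu(x)}{x-z},\qquad P_j(z)=\tau\Big(\frac{V'(z)-V'(\mathsf m)}{z-\mathsf m}\,\mathsf p_j\Big).
\]
The $P_j$ are real polynomials. By \eqref{sd2} with $Q=R\,\mathsf p_j$,
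\begin{equation}\label{curve}
(F-a_j)G_j=P_j,\qquad(\xi-F(z))H(z,\xi)=\xi-V'(z)+\sum_j\frac{P_j(z)}{\xi-a_j}.
\end{equation}
After multiplication by $\prod(\xi-a_j)$, the right side is a real polynomial, monic of degree $r+1$ in $\xi$. It defines the spectral curve. So $F$ is algebraic and continuous up to $\R$, the density $\rho=\frac1\pi\im F$ is H\"older continuous, and there are finitely many cuts.

The other $r$ roots solve $H=0$ and behave as $a_j+t_j/z+O(z^{-2})$ at infinity. Let $\cL$ be their Riemann surface over $z\in\C_+$. On $\cL$ the function $\xi$ is bounded, and $\im\xi<0$ by Proposition \ref{ode}. Hence each $w\in\cL$ lies on a unique real line of negative slope,
\[
\ell(w):\qquad tz+(1-t)\xi=x,\qquad(t,x)\in(0,1)\times\R .
\]
We identify $\ell(w)$ with the point $(t,x)$ of this strip.

Each end of $\cL$ is a collar of a boundary circle covering $\R\cup\{\infty\}$, and $\xi$ extends continuously to it. Call a boundary point \emph{wet} if $\xi\notin\R$ there, and \emph{dry} otherwise. Since the spectral curve is real, there is exactly one wet point over $x$ if $\rho(x)>0$, with $\xi=\overline{F(x)}$, and none if $\rho(x)=0$. As $w$ tends to a wet point over $x$, $\ell(w)\to(1,x)$. As $z\to i\infty$ on any sheet, $t\to0$.

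We call a pair $(z,\xi)$ of functions of $w\in\C_+$ an \emph{admissible disc} if the following hold.
\begin{itemize}
\item $z$ is a real rational function mapping $\C_+$ to $\C_+$. Its poles divide the boundary circle into \emph{laps}, each mapped increasingly onto $\R$.
\item $\xi:\C_+\to\C_-$ is holomorphic and continuous up to the boundary circle. Its wet points lie in a compact part of one lap, the \emph{main lap}.
\end{itemize}
On the main lap we write $\xi=\xi(x)$ with $x=z$. The \emph{hull} is the smallest closed interval of $x$ containing the wet points. Along dry arcs $d\xi/dz<0$, and the tangent lines of the real curve $(z,\xi)$ are limits of lines $\ell(w)$.

\begin{proposition}\label{discs}
The map $\ell$ is injective on $\cL$. The components $\cL_1,\dots,\cL_c$ are admissible discs, with $r-c$ branch points in total. Their hulls $[\alpha_k,\beta_k]$ can be ordered so that $\beta_k\le\alpha_{k+1}$.
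\end{proposition}
\begin{proof}
The functions $y_t$ are nonconstant on each component. If two points had the same image, then by Hurwitz's theorem every nearby $(t,x)$ would have two preimages. Take $t$ rational and $x$ generic, so that they have different values of $\xi$. Move both to $y_t=x+i\eta$ and use \eqref{diffeqn} on $[t,1]$. As $\eta\downarrow0$ we obtain two zeros of $H_t(x+i0,\cdot)$ in $\C_-$, against Lemma \ref{oneroot}. So $\ell$ maps the components homeomorphically onto disjoint open sets $\Lambda_k$.

Every end contains points with $t\to0$. So a Jordan curve in $\Lambda_k$ encloses no end, and its interior lies in $\Lambda_k$. Thus $\cL_k$ is conformally $\C_+$, and the proper map $z$ is rational. If its degree is $r_k$, it has $r_k-1$ critical points in $\C_+$. There are wet points, since $\im\xi\not\equiv0$.

Join two wet points of $\cL_k$ by a crosscut. Its image and a segment of the line $t=1$ bound a Jordan domain on which $t$ is bounded below. One side of the crosscut is mapped into this domain, so its boundary arc has no pole of $z$. Hence the two points lie on one lap. No other $\Lambda_{k'}$ can lie in the domain, so no wet point of another component lies between them.
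\end{proof}

\begin{lemma}\label{one}
Let $(z,\xi)$ be an admissible disc with hull $[\alpha,\beta]$. Let $E$ be the open boundary arc complementary to the hull.

(a) Every line $\ell(w)$ passes below the graph of $\xi(x)$ over $(\beta,\infty)$, and above its graph over $(-\infty,\alpha)$.

(b) The map $w\mapsto(z,\xi)$ is injective on $\C_+$.

(c) Let $x_0\in(\alpha,\beta)$ be interior to a dry arc. Let $\ell$ be a line through $(x_0,\xi(x_0))$ of slope $-\sigma<\xi'(x_0)$. Then $\ell\ne\ell(w)$ for all $w\in\C_+$. At a point of $E$ lying on $\ell$ we have $d\xi/dz>-\sigma$.
\end{lemma}
\begin{proof}
Place an interior dry point $(x_0,\xi_0)$ of the main lap at $w=\infty$. Then
\[
z-x_0=\int\frac{d\nu(v)}{v-w},\qquad\xi_0-\xi=\int\frac{d\omega(v)}{v-w},
\]
with positive measures $\nu$ on the poles and $\omega$ on the wet set.

If $x_0>\beta$, then $\nu$ lies to the left of $\omega$. So $\arg(z-x_0)>\arg(\xi_0-\xi)$, which is the first half of (a). The second half is symmetric.

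If (b) failed at $w\ne w'$, both measures would annihilate $1/((v-w)(v-w'))$. The argument of this function is strictly monotone in $v$ and changes by $2\pi$ over $\R$. It would have to change by at least $\pi$ on each of two disjoint compact intervals, which is impossible.

In (c), the measure $\lambda=\sigma\nu-\omega$ has positive total mass, and the equation of $\ell$ is $f(w):=\int(v-w)^{-1}d\lambda=0$. Let $q$ be the monic quadratic vanishing at the ends of the interval $E$. Then $J=\int q(v)|v-w|^{-2}d\lambda<0$. If $f(w)=0$ with $w\in\C_+$, then $J=\lambda(\R)>0$, a contradiction. If $f(w)=0$ with $w\in E$, then $J=\lambda(\R)+q(w)f'(w)$. As $q(w)<0$, we get $f'(w)>0$.
\end{proof}

Write $\xi_k(x)$ for the value on the main lap of $\cL_k$.

\begin{lemma}\label{sep}
For $1\le k<c$ there is $y_k\in[\beta_k,\alpha_{k+1}]$ with $\xi_k(y_k)\le\xi_{k+1}(y_k)$.
\end{lemma}
\begin{proof}
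Put
\[
b_-(t)=\min_{x\ge\beta_k}\big(tx+(1-t)\xi_k(x)\big),\qquad b_+(t)=\max_{x\le\alpha_{k+1}}\big(tx+(1-t)\xi_{k+1}(x)\big).
\]
Just right of a minimizer, $tz+(1-t)\xi$ is real and increasing. Just left of it, this function is decreasing or the boundary is wet. So its imaginary part takes both signs, and hence vanishes, in every half-neighbourhood of the minimizer. Thus the graph of $b_-$ lies in $\overline{\Lambda_k}$. Likewise the graph of $b_+$ lies in $\overline{\Lambda_{k+1}}$.

The connected open set $\Lambda_{k+1}$ misses the graph of $b_-$ and has points to its right near $t=1$. Therefore $b_-\le b_+$.

By Lemma \ref{one}(a), applied to tangent lines, $\xi_k$ is convex on $[\beta_k,\infty)$ and $\xi_{k+1}$ is concave on $(-\infty,\alpha_{k+1}]$. Both are bounded and decreasing. If the lemma failed, a line of negative slope would strictly separate the epigraph of the first from the hypograph of the second. This gives $b_-(t)>b_+(t)$ for some $t$.
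\end{proof}

Call a gap \emph{inner} if it lies in a hull, and let $g$ be the number of inner gaps. Then
\begin{equation}\label{cuts}
\text{number of cuts}\le g+c\le g+r.
\end{equation}

\begin{lemma}\label{node}
The closure of an inner gap of $\cL_k$ contains a point $x$, called its \emph{node}, where $\int(y-x)^{-2}d\mu(y)<\infty$ and
\[
F(x)=\xi_k(x),\qquad F'(x)\le\xi_k'(x)\le0 .
\]
At an endpoint the derivatives are one-sided. Moreover $V''(x)<0$.
\end{lemma}
\begin{proof}
On the closed gap $[u,v]$ the function $F-\xi_k$ is real, algebraic and not identically zero, and it vanishes at both ends. If it is positive near $u$ and negative near $v$, take an interior zero where it changes sign from $+$ to $-$.

Otherwise suppose it is negative near $u$; the other case is symmetric. The difference quotients of $F$ at $u$ are then smaller than those of $\xi_k$, which are negative. By monotone convergence, $x=u$ works. Finally $V''(x)<F'(x)$.
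\end{proof}

\section{Transformations of the Counting Problem}

We assume $g\ge1$, so that $m\ge2$.

\subsection{First Transform}
We deform $F$ and $\cL$ independently, keeping the notation, so that the following hold.
\begin{enumerate}
\item[(i)] The $\cL_k$ are admissible discs of unchanged degrees. There are $y_0<\dots<y_c$ with $[\alpha_k,\beta_k]\subset(y_{k-1},y_k)$, and $\xi_k(y_k)<\xi_{k+1}(y_k)$ for $1\le k<c$.
\item[(ii)] On $[y_{k-1},y_k]$ the value $\xi_k$ is non-real, except on small intervals around the nodes and the two ends. Over each real $x$ the $r$ values of $\xi$ are distinct.
\item[(iii)] $F=V'+\int\rho(y)(y-z)^{-1}dy$, where $\rho\ge0$ is H\"older, compactly supported and zero near the nodes $x_1<\dots<x_g$. At a node $F=\xi_k$ and $F'<\xi_k'<0$. The numbers $F'(x_i)$ are distinct.
\end{enumerate}

First cut off $\rho$ smoothly very near those nodes that are endpoints. By Lemma \ref{node} this changes $F$ and $F'$ at the nodes arbitrarily little. Move each node, by much less, into its open gap and off the finitely many points where two values of $\xi$ agree. For a still smaller $\eta>0$, translate $\cL_k$ and its nodes by $(k\eta,k\eta)$ and $y_k$ by $(k+\frac12)\eta$. With any $y_0,y_c$ outside the hulls, this gives (i).

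Let $E_k$ be the closed boundary arc of $\cL_k$ complementary to the part of the main lap over $(y_{k-1},y_k)$. Along it $\xi$ decreases strictly from $\xi_k(y_k)$ to $\xi_k(y_{k-1})$. By (i), $\xi$ is injective on $\bigcup E_k$. Now add to $\xi$ a small multiple of $\int f(v)(w-v)^{-1}dv$, where $f\ge0$ is smooth and positive exactly on the arcs that (ii) requires to be wet. This gives (ii).

Finally, fix in advance an interval on which $\rho>0$. The functions $(y-x_i)^{-1}$ and $(y-x_i)^{-2}$ are linearly independent there. So a small smooth change of $\rho$ on this interval gives (iii).

Over $(y_{k-1},y_k)$ we call $\xi_k$ the \emph{main value}; we keep this name for $\xi_1$ and $\xi_c$ on the outer half-lines. The other $r-1$ values are real, and we call them \emph{passive}. The points $y_1,\dots,y_{c-1}$ are the \emph{separators}.

\begin{lemma}\label{frozen}
The map $(z,\xi)$ is injective on $\cL$. Let $\ell$ be a line through $(x_i,F(x_i))$ whose slope is smaller than the derivative of the main value at $x_i$. Then no point of $\cL$ satisfies the equation of $\ell$. As $x$ increases, passive values cross $\ell$ only from below to above. At a separator, the two values that exchange roles lie on the same side of $\ell$.
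\end{lemma}
\begin{proof}
Put $T_k=(y_k,\xi_k(y_k))$. By Lemma \ref{one}(a) and (i), the lines $\ell(w)$ pass below $T_k$ for $w\in\cL_k$, and above $T_k$ for $w\in\cL_{k'}$ with $k'>k$. With Lemma \ref{one}(b), this proves injectivity.

Let $x_i$ belong to $\cL_k$. The tangent at $x_i$ passes weakly below $T_k$, so $\ell$ passes strictly below it. Hence $\ell$ misses $\cL_{k'}$ for $k'>k$, and it passes below both values at each separator to the right of $x_i$. A point of $E_{k'}$ on $\ell$ is higher than $T_k$, so it lies to the left of $T_k$. Its tangent passes weakly above $T_k$, so the tangent has larger slope than $\ell$. The case $k'<k$ is symmetric, and $k'=k$ is Lemma \ref{one}(c).
\end{proof}

For small $\eps>0$ define on $\cL$
\begin{equation}\label{h}
h=F(z)+i\eps-\xi .
\end{equation}
All its values over $\R$ lie in $\C_+$. We choose $\eps$ so that $h\ne0$ over the branch points.

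\subsection{Second Transform}
We cut $\C_+$ along paths on which all values of $h$ avoid a known ray.

Choose $\sigma_i<|F'(x_i)|$ so close to $|F'(x_i)|$ that Lemma \ref{frozen} applies to slopes $\le-\sigma_i$, and the intervals $[\sigma_i,|F'(x_i)|]$ are disjoint. Call the pair $(i,i+1)$ a \emph{break} if
\[
\frac{F(x_i)-F(x_{i+1})}{x_{i+1}-x_i}<\min(\sigma_i,\sigma_{i+1}).
\]
If it is not a break, Lemma \ref{frozen} applies to the line through the two points $(x_i,F(x_i))$ and $(x_{i+1},F(x_{i+1}))$. The breaks divide the nodes into blocks. The node of a block with the largest $\sigma_i$ is its \emph{leader}.

Let $D_\sigma=\{z\in\C_+:\im(F(z)+\sigma z)<0\}$. Its components are unbounded, by the minimum principle. It contains a half-neighbourhood of $x_i$ if $\sigma<|F'(x_i)|$, and misses one if $\sigma>|F'(x_i)|$. For a leader $x_k$, let $C_k$ be the component of $D_{\sigma_k}$ adjacent to $x_k$.

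\begin{lemma}\label{leader}
The closure of $C_k$ contains no other node, and the sets $C_k$ are disjoint.
\end{lemma}
\begin{proof}
If $x_j\in\overline{C_k}$ with $j\ne k$, then $\sigma_j>\sigma_k$, so $x_j$ is in another block. Let $(i,i+1)$ be the break bounding the block of $x_k$ on the side of $x_j$. Put $\sigma=\min(\sigma_i,\sigma_{i+1})\le\sigma_k$.

The components of $D_\sigma$ adjacent to $x_i$ and $x_{i+1}$ are unbounded, so both meet a path in $C_k$ from $x_k$ to $x_j$. Hence there is a simple path in $D_\sigma$ from $x_{i+1}$ to $x_i$. Close it with the segment $[x_i,x_{i+1}]$.

The function $f=F+\sigma z$ maps the segment into $\overline{\C_+}$ and the path into $\C_-$. By the definition of a break, $f(x_i)<f(x_{i+1})$. So the image loop has index $-1$ about some point, against the argument principle.

If $C_k$ met $C_{k'}$, one would contain the other, and its closure would contain both nodes.
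\end{proof}

For each leader consider the equation
\begin{equation}\label{path}
F(z)+i\eps=F(x_k)-\sigma(z-x_k),\qquad\sigma\ge\sigma_k .
\end{equation}
At $\sigma=\sigma_k$ it has a solution in $\C_+$ within $O(\eps)$ of $x_k$. It has no real solutions, and its solutions stay bounded for bounded $\sigma$. So this solution continues, as $\sigma$ increases, to a simple path $\Gamma_k\subset C_k$.

The path cannot approach $x_k$, where the left side of \eqref{path} has positive imaginary part. Hence it tends to infinity, and \eqref{path} gives its limiting direction:
\begin{equation}\label{kappa}
\vartheta_k=\frac{(2\kappa_k-1)\pi}{2m-2},\qquad\kappa_k\in\{1,\dots,m-1\}.
\end{equation}
By Lemma \ref{frozen}, applied to all slopes $\le-\sigma$,
\begin{equation}\label{free}
\text{for }z\in\Gamma_k,\text{ no value of }h\text{ lies on the ray }[0,\infty)\cdot(z-x_k).
\end{equation}

Remove from $\C_+$ half-discs of a small radius $\delta$ about the nodes, where $\eps\ll\delta$. Truncate at a large circle $|z|=R_0$. Keep the part of $\Gamma_k$ between its last visit to the half-disc at $x_k$ and its first visit to the circle. Move it slightly off the branch points, which preserves \eqref{free}. By Lemma \ref{leader} these paths are disjoint and miss the other half-discs. They divide the region into Jordan domains, which we call \emph{faces}.

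\subsection{Model Winding Problem}
Let $Y\subset\C\setminus\{0\}$ be finite. A \emph{pointer} is a simple polygonal path from $0$ to a point of $Y\cup\{\infty\}$ that otherwise avoids $Y$, together with a choice $\theta\in\R$ of the argument of its initial direction.

\begin{lemma}\label{mw}
Let $h$ be holomorphic on a $d$-sheeted branched cover of a Jordan domain $U$, with $d\ge2$, and continuous up to the boundary. Let $Y(z)$ be its set of values over $z$. Assume that $|Y(z)|=d$ except at $b$ interior points, and that $0\notin Y(z)$ at these points and on $\partial U$.

As $z$ runs once counterclockwise around $\partial U$, let a pointer for $Y(z)$ move continuously, apart from finitely many jumps from a straight pointer to a straight pointer with larger $\theta$. If it returns to its initial position with $\theta$ increased by $2\pi N$, then $N\ge-b$.
\end{lemma}
\begin{proof}
Take the universal covering of $\C\setminus Y(z)$ by the unit disc that fixes $0$ and has positive derivative there. A pointer lifts to an arc from $0$ to the unit circle. Follow the polar angle along the lift, starting from $\theta$, and call its limit $\hat\theta$. Straight pointers in different directions have lifts that meet only at $0$. So the jumps do not decrease $\hat\theta$.

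Consider a path in $\overline U$ avoiding the $b$ points and the zeros of $h$. Along it, $Y(z)$ is carried by an isotopy of the plane fixing $0$. By Nielsen's theorem (see \cite{sw}), the lifted maps extend to homeomorphisms of the unit circle that depend only on the isotopy class. Following them continuously from the identity gives an increasing bijection $\mathcal T$ of $\R$ with $\mathcal T(u+2\pi)=\mathcal T(u)+2\pi$. It depends only on the homotopy class of the path. It carries the initial $\hat\theta$ of a continuously moving pointer to the final one. Thus, for the loop $\partial U$ and the initial value $\hat\theta_0$,
\[
\mathcal T(\hat\theta_0)\le\hat\theta_0+2\pi N .
\]

On a small loop around a zero of $h$, the straight pointer to the small value turns by a positive multiple of $2\pi$. So $\mathcal T$ advances some point by at least $2\pi$, and monotonicity gives $\mathcal T(u)\ge u$ for all $u$. On a small loop around one of the $b$ points, some fixed ray avoids $Y$. So $\mathcal T$ has a fixed point, and $\mathcal T(u)\ge u-2\pi$ for all $u$.

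Both inequalities survive conjugation, and $\partial U$ is a product of conjugates of these small loops. Hence $\mathcal T(\hat\theta_0)\ge\hat\theta_0-2\pi b$.
\end{proof}

\section{Vector Equilibrium Problems with Many Cuts}

Let $U^\nu(x)=-\int\log|x-y|\,d\nu(y)$, $I(\nu)=\int U^\nu d\nu$ and $G_\nu(x)=\int(x-y)^{-1}d\nu(y)$. For measures $\nu_j$ of masses $t_j$ put
\[
\cE(\vec\nu)=\frac12I\Big(\sum_j\nu_j\Big)+\frac12\sum_jI(\nu_j)+\sum_j\int(V-a_jx)\,d\nu_j .
\]
Call $\vec\nu$ \emph{ordered} if $\sup\supp\nu_j\le\inf\supp\nu_{j+1}$ for all $j$.

\begin{lemma}\label{ldp}
Suppose that $\cE$ has a unique ordered minimizer $\vec\mu$, with compact supports. Suppose that there are points $y_j$ strictly between consecutive supports such that
\begin{equation}\label{apart}
a_j+G_{\mu_j}(y_j)<a_{j+1}+G_{\mu_{j+1}}(y_j).
\end{equation}
Then the mean eigenvalue distribution converges to $\sum\mu_j$.
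\end{lemma}
\begin{proof}
Split the ordered eigenvalues into consecutive groups $x^{(j)}$ of sizes $n_j$. By the Karlin--McGregor formula, \eqref{jpdf} equals
\[
q(x)\,\Delta(x)\prod_j\Delta(x^{(j)})\prod_{u\in x^{(j)}}e^{-n(V(u)-a_ju)} .
\]
Here $q(x)\le1$ is the probability that $r$ independent families of non-colliding Brownian bridges of variance $1/n$, going from $a_j$ to $x^{(j)}$, avoid each other.

The $j$th family is the spectrum of $(1-t)a_j+t\operatorname{diag}x^{(j)}$ plus a Hermitian Brownian bridge. Let the points $x^{(j)}$ lie within $o(1)$ of the quantiles of $\mu_j$. By \cite{cdff}, the extreme eigenvalues of such a deformed GUE converge to the extreme points of the support of the corresponding free convolution. By \cite{biane}, the upper one is at most $ty+(1-t)(a_j+G_{\mu_j}(y))$ for every $y$ to the right of $\supp\mu_j$. The reverse bound holds on the left. The convergence is uniform in $t$, since the matrix bridges are equicontinuous in norm, in probability. So \eqref{apart} gives $q\to1$ on these configurations.

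The usual large deviation estimates \cite[Section 2.6]{agz} now apply. The upper bound uses only $q\le1$, and the lower bound on the partition function uses only the configurations above. They give concentration at $\vec\mu$.
\end{proof}

We may drop the condition $\sum t_j=1$, because dividing $V$, the $a_j$ and the $t_j$ by one constant restores it.

Take data with $k$ sources and points $-\infty=y_0<\dots<y_k=\infty$. The quadratic part of $\cE$ is positive definite. So there is a unique minimizer $\vec\mu$ with $\supp\mu_j\subset[y_{j-1},y_j]$. Write $[\alpha_j,\beta_j]$ for the convex hull of $\supp\mu_j$, and put
\[
\mu=\sum\mu_j,\qquad F=V'-G_\mu,\qquad\phi_j=V-a_jx+U^\mu+U^{\mu_j}-l_j .
\]
The constant $l_j$ makes $\phi_j\ge0$ on $[y_{j-1},y_j]$, with equality on $\supp\mu_j$.

When the data converge, so do the minimizers, their energies and hence the $l_j$. By the principle of descent \cite{st} and the growth of $V$, strict positivity of $\phi_j$ on a closed set then persists on a neighbourhood of it. This remains true if a further component with mass tending to zero is added. We refer to these facts as \emph{stability}.

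Call the data \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] For $j<k$ we have \eqref{apart}, $\phi_j>0$ on $[y_j,\alpha_{j+1}]$, and $\phi_{j+1}>0$ on $[\beta_j,y_j]$.
\item[(G2)] $\vec\mu$ is the unique ordered minimizer.
\item[(G3)] Points where $\phi_j>0$ divide $\mu_1$ into $m$ nonzero parts, and every other $\mu_j$ into two.
\item[(G4)] $V''''>0$ on $[0,\infty)$ and $\beta_k>0$. There is $x_*>\beta_k$ with $F''(x_*)=0$ and $\phi_k>0$ on $[x_*,\infty)$.
\end{enumerate}
By (G4), $F'''>0$ on $(\beta_k,\infty)$, so $F'$ has its minimum there at $x_*$. A \emph{good path} is a continuous path of good data, with fixed $y_j$, on which $F'(x_*)$ takes both signs.

\begin{lemma}\label{base}
For every $m\ge2$ there is a good path with one source.
\end{lemma}
\begin{proof}
Take $m$ disjoint intervals, and let $B$ be the monic polynomial vanishing at their ends. Let $P$ be the monic polynomial of degree $m-1$ for which $f=P\sqrt B$ has integral zero over each gap. It has one zero in each gap. Let $V'$ be the polynomial part of $f$, and $a_1=0$.

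Then $f=V'-2G_\mu$, where $\mu$ has density $|f|/2\pi$ on the intervals. Since $\phi_1'=f$, this $\mu$ is the minimizer and $\phi_1>0$ off its support. Also $F=f+G_\mu$, and $F'\to+\infty$ at $\beta_1$ and at infinity.

Let $m=2$ and place the intervals in $(0,\infty)$. All such data are good. If the two intervals have equal length, then $V''>0$ to their right, so $F'(x_*)>0$. For $[1,2]\cup[2+\eta,2+2\eta]$ with $\eta\to0$, we have $f\to(x-1)^{1/2}(x-2)^{5/2}$. In the limit $F'(2)=G_\mu'(2)<0$, so $F'(x_*)<0$ for small $\eta$. Joining these two configurations gives a good path.

For $m>2$, add to this path $m-2$ intervals, at first degenerate at the points $-L,-2L,\dots$. As $L\to\infty$, the new zeros of $P$ tend to $-\infty$. For the rightmost one this holds because it is the barycentre of a weight that grows like $|x|^3$ down to $x=-L/2$.

Up to a positive constant, $f=\Lambda(x)(x-c_L)\sqrt{B_2}$, where $(x-c_L)\sqrt{B_2}$ tends to the quartic $f$ and $\Lambda=\prod(1+x/L_j)$ with all $L_j\to\infty$. The coefficients of $\Lambda$ are positive, and the ratio of each to the previous one tends to zero. So the coefficients of $x^3,x^4,\dots$ in $V'$ are positive, and $F$ tends to its quartic counterpart. Fix $L$ large and open the degenerate intervals slightly.
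\end{proof}

\begin{lemma}\label{step}
If there is a good path with $k$ sources, there is one with $k+1$.
\end{lemma}
\begin{proof}
Choose data on the path with $F'(x_*)=0$ that are a limit of data with $F'(x_*)=-\delta^2$, $\delta\downarrow0$. Write $F_0,x_0$ for the limit and $F_\delta,x_\delta$ for the approximations. For the limit, $F_0$ is strictly increasing on $(\beta_k,\infty)$. So $\phi_k'=F_0-a_k-G_{\mu_k}$ is increasing, and hence positive, there.

Fix $y_k\in(\beta_k,x_0)$ and put $\gamma=F_0'''(x_0)/6>0$. Then
\begin{equation}\label{scale}
F_\delta(x_\delta+\delta u)=F_\delta(x_\delta)+\delta^3\big(\gamma u^3-u+o(1)\big).
\end{equation}
A two-cut potential is not convex. So, after an increasing affine change of variable and a scaling of the mass, the quartic path of Lemma \ref{base} has the form
\[
W(u)=\tfrac14\gamma u^4-\tfrac12u^2-\hat au,\qquad\text{mass }\hat t,
\]
with $(\hat a,\hat t)$ on a compact path. To the data indexed by $\delta$ add the source
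\[
a_{k+1}=F_\delta(x_\delta)+\delta^3\hat a,\qquad t_{k+1}=\delta^4\hat t .
\]
We claim that for small fixed $\delta$ this is a good path in $(\hat a,\hat t)$.

By stability the old supports stay at a positive distance to the left of $y_k$. The potential of the new component is $O(\delta^4)$ in $C^1$ near them. By strict convexity the old components change by $O(\delta^4)$ in the energy norm. Their Cauchy transforms therefore change by $O(\delta^4)$ near $[y_k,\infty)$.

By \eqref{scale}, the external field acting on $\mu_{k+1}$, written in $u$ and divided by $\delta^4$, tends to $W$ up to a constant. It is uniformly confining, since $F_\delta'''\ge\min_{[0,\infty)}V''''>0$. Hence the rescaled $\mu_{k+1}$ and $F$ converge to those of the quartic path, and strict positivity of $\phi_{k+1}$ is inherited from that path. With stability, this gives (G3), (G4) and both signs of $F'(x_*)$.

The old conditions in (G1) persist. The new ones follow from the strict inequalities of the limit. There $\phi_k>0$ on $[y_k,\infty)$, the function $V+U^\mu-F_0(x_0)x$ decreases strictly on $[\beta_k,x_0]$, and
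\[
a_k<a_k+G_{\mu_k}(y_k)<F_0(y_k)<F_0(x_0).
\]

Finally, let $\vec\nu$ be an ordered minimizer for the new data. As $\delta\to0$, its first $k$ components tend to those of the limit, by (G2) and lower semicontinuity. The ordering then confines $\nu_j$ to a small neighbourhood of $[\beta_{j-1},\alpha_{j+1}]$ if $j<k$, and of $[\beta_{j-1},\infty)$ if $j=k,k+1$. Here $\beta_0=-\infty$. On these sets $\phi_j\ge0$. The difference $\cE(\vec\nu)-\cE(\vec\mu)$ is $\sum\int\phi_j\,d\nu_j$ plus a positive definite form in $\vec\nu-\vec\mu$. So $\vec\nu=\vec\mu$, which is (G2).
\end{proof}

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{thm1}]
Continuity of the density was shown in Section 3. By \eqref{cuts} it suffices to prove
\begin{equation}\label{goal}
g\le(m-1)r\qquad\text{and}\qquad g\le m-1+5(r-1).
\end{equation}
We may assume $g\ge1$ and use Section 4.

The function $h$ has $r$ poles of order $2m-1$ on the boundary of $\cL$. Along each lap it stays in $\C_+$, and its argument goes from $\pi$ to $0$. By the argument principle it has $(m-1)r$ zeros in $\cL$. By (iii) there is one near each node. This is the first bound.

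For the second, add virtual leaders $x_0=-R_0$ and $x_{g+1}=R_0$, with $\kappa_0=m$ and $\kappa_{g+1}=0$. Let $U$ be the face between consecutive leaders $x_k$ and $x_{k'}$. Its lower boundary contains $k'-k$ real segments, which we call \emph{steps}. Let $p$ be the number of separators on them.

Over $U$, keep only those components of the covering $\cL$ that contain main values on the steps. There are at most $p+1$ of them. Let $d$ be their total degree and $b$ their number of branch points, with multiplicity. By Riemann--Hurwitz and Proposition \ref{discs},
\begin{equation}\label{budget}
d-1\le b+p,\qquad\sum_U(b+p)\le(r-c)+(c-1)=r-1 .
\end{equation}

Define a reference angle $\psi$ on $\partial U$ as follows. On steps and small semicircles it is the argument of the main value of $h$. On $\Gamma_j$ it is $\arg(z-x_j)+\pi$. On the large circle it is $\arg F$. By (iii) and \eqref{path}, these agree modulo $2\pi$ at the junctions, up to arbitrarily small errors.

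Each step and each complete semicircle contributes $-\pi$ to the increment of $\psi$. Between two genuine leaders, the rest of $\partial U$ contributes $-\pi+(2m-2)(\vartheta_k-\vartheta_{k'})$. For the first face it contributes $(2m-2)(\pi-\vartheta_{k'})$, and for the last face $(2m-2)\vartheta_k$. By \eqref{kappa}, the total is in all cases $2\pi N_0$, where
\[
N_0=\kappa_k-\kappa_{k'}-(k'-k).
\]

If $d=1$, then by \eqref{free} the value $h$ never points in the direction $\psi+\pi$. So $N_0$ is its winding number, and $N_0\ge0$.

Let $d\ge2$. The \emph{rank} of a node is the number of retained passive values of $\xi$ above the main value there. It lies in $\{0,\dots,d-1\}$. Call a step \emph{tame} if it joins two genuine nodes of equal rank and contains no separator. Call it \emph{wild} otherwise.

By Lemma \ref{frozen} the rank can decrease only at a break. An interior face contains one break. An extreme face contains no break and has one step to a virtual leader. So the number $W$ of wild steps satisfies
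\begin{equation}\label{wild}
W\le p+2(d-1)+1 .
\end{equation}

We now move a pointer for the retained values of $h$ around $\partial U$.
\begin{itemize}
\item On a small semicircle the main value is much closer to $0$ than the others. Use the straight pointer to it.
\item On a tame step the passive values are distinct points of one horizontal line in $\C_+$. By (ii), the main value lies strictly above this line, except near the two nodes. There it lies on the line, and at both ends it is in the same interval between passive values. Use a path with one corner in that interval, and let the corner be the main value near the nodes. Then $\theta$ has the same increment as $\psi$.
\item On a wild step, increase $\theta$ from about $\pi$ to $3\pi/2$, modulo $2\pi$. Keep this downward ray along the step, and then increase $\theta$ to about $2\pi$. This adds $2\pi$ relative to $\psi$.
\item On the paths $\Gamma_j$ and the large circle use the ray in the direction $\psi+\pi$. It is free by \eqref{free} and because $h=F+O(1)$. The jumps onto it and off it add $2\pi$ in total. At a virtual leader the two consecutive jumps are made as one.
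\end{itemize}
By Lemma \ref{frozen} and (ii), values collide only over branch points. So Lemma \ref{mw} applies and gives $N_0+W+1\ge-b$. Since $b+p\ge1$, the bounds \eqref{budget} and \eqref{wild} yield
\[
-N_0\le3(b+p)+2\le5(b+p).
\]

The sum of $N_0$ over all faces is $m-(g+1)$. Hence $g+1-m\le5(r-1)$, which completes \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Lemmas \ref{base} and \ref{step} give good data with $r$ sources. Normalize the total mass. By Lemma \ref{ldp} the mean eigenvalue distribution converges to $\sum\mu_j$. By (G1) and (G3) this measure has at least $m+2(r-1)$ cuts. For $m=2$ this equals the upper bound $mr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the undeformed surface of Section 3. Inner gaps are covered by Lemma \ref{node}.

Along the boundary arc of $\cL_k$ outside its hull, $\xi$ decreases from $F(\beta_k)$ to $F(\alpha_k)$. At the poles of $z$ it takes the values $a_j$, $j\in J_k$. By Lemma \ref{sep}, the sets $J_1,\dots,J_c$ are consecutive blocks of $\{1,\dots,r\}$.

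The sum of $\xi$ over the sheets of $\cL_k$ is bounded and holomorphic in $\C_+$. Its imaginary part on $\R$ is $-\pi\rho\,1_{[\alpha_k,\beta_k]}$, and at infinity it equals $\sum_{J_k}(a_j+t_j/z)+O(z^{-2})$. Hence $\mu([\alpha_k,\beta_k])=\sum_{J_k}t_j$. This gives the mass to the left of every gap that is not inner. A convex $V$ has no inner gaps, and so has at most $r$ cuts.

Where $\rho>0$, the imaginary part of $\sum G_j=\sum P_j/(F-a_j)$ gives
\[
1=\sum_j\frac{P_j(x)}{|F(x)-a_j|^2}\le L\sum_j\frac{t_j}{(\re F(x)-a_j)^2}.
\]
By \eqref{open} and continuity, $\re F\ne u$ on $\supp\mu$. Suppose the claimed gap were absent. Then $a_l$ and $a_{l+1}$ would belong to discs whose hulls lie in one cut. Since $F(\alpha_k)<a_j<F(\beta_k)$ for $j\in J_k$, the function $\re F$ would take values below $a_l$ and above $a_{l+1}$ on that cut. It would then take the value $u$, a contradiction.
\end{proof}

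\end{document}
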